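# Rejected Candidates as Provenance: Minimax Rates for Independently Generated Treatments When a Linear Selector Is Lost

Claude

*Autonomous unpublished manuscript*

## Abstract

When the selector that chose between two generated treatments is lost, DRIFT bounds the causal effect by an interval whose width is of order $\Gamma$, the assumed log-odds drift. We study how far the rejected candidates can reduce this width. We assume that the lost score differs from the current one by a state-dependent linear function of $d$ logged features, that candidates are iid and independent of the lost state, and that tied pairs stay in the log. For bounded current scores and finite $\Gamma$, the effect is then point identified for every generator, without audits or outcome modeling. Our main results are lower bounds on the cost of this identification, for uniform binary attributes and a fair current selector. If $d=n^\alpha$ and $\Gamma\le1$, the limiting minimax error is of order $\Gamma^j$, where $j$ is the least **odd** integer with $j\alpha\ge1$. With no bound on drift and $d\ge8\log n$, the minimax squared error is of order $\min\{1,\log(d/\log n)/\log n\}$. In both cases, uniformly consistent estimation is possible exactly when $d=n^{o(1)}$.

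## 1 Introduction

Can an answer that nobody saw replace a lost assignment probability? Suppose a writing assistant drafts two replies and a reward model decides, with some noise, which one to send. The reward weights depend on a user state that also affects the outcome. Later the weights and states are deleted, and only the drafts, choices, and outcomes remain.

Anonymous (2026) shows that replaying the current selector cannot identify the effect, and proposes the DRIFT interval. That interval treats the pair as an unstructured context. Yet the rejected draft has a special role: it changes the chance that the other draft is sent, but not the outcome once it is sent. If the two drafts had the same features, every reward model would choose between them by a fair coin. Generated drafts almost never agree in this way, so the analyst must extrapolate from dissimilar pairs. We determine the cost of that extrapolation.

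1. **Identification without audits.** Under Assumption 3.1, with bounded drift and bounded current scores, an entry of a polynomial hat matrix can replace the lost inverse propensity. The generator may be arbitrary and unknown (Theorem 4.1).
2. **An odd-degree staircase.** For uniform binary attributes, fair replay, and $\Gamma\le1$, we bound the minimax risk for all $n\ge2$ and $d$, up to absolute constants in the risk and in $\Gamma$. DRIFT's order $\Gamma$ cannot be improved when $n\lesssim d/\Gamma^2$. Larger samples reach $\Gamma^3$, then $\Gamma^5$, and so on (Theorem 5.1).
3. **The rate with unbounded drift.** In the same experiment, with $d\ge8\log n$, we find the minimax risk over all linear selectors up to absolute constants (Theorem 6.1).

Section 2 discusses earlier work, Sections 3–6 state the results, and Appendix A proves them.

## 2 Related Work

**Generated treatments and sensitivity analysis.** Athey et al. (2026) identify effects from unshown candidates when historical probabilities are logged or reproducible. Anonymous (2026) replaces that requirement by a log-odds bridge, following Tan (2006) and Dorn and Guo (2023). Its minimax theorem concerns a marginal interval and does not give a lower bound for latent effects. Olivas-Martinez and Tchetgen Tchetgen (2026) study instrumental-variable bounds under the marginal sensitivity model. Our bounds concern estimation of the effect itself under a score-based selector.

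**Random-coefficient selection.** Gautier and Hoderlein (2015) is the closest identification result. It treats random coefficients in the selection equation, assuming one coefficient of fixed sign and suitably rich instrument support. Fox et al. (2012) identify the random-coefficients logit by expanding around zero covariates, an idea that we share. Gaillac and Gautier (2020) give minimax rates for the coefficient density of a linear model in fixed dimension. We know of no earlier minimax rates for the treatment effect under such selection as dimension and drift vary.

**Techniques.** Pairing linear estimators with two-point bounds built from analytic functions follows Polyanskiy et al. (2017). Ghorbani et al. (2021) find a polynomial staircase for kernel regression; ours constrains all estimators and skips even degrees. The proof of Theorem 6.1 borrows the random partition of Peres (2004), the dyadic argument of Christ and Kiselev (2001), and the classical imaginary Riesz product.

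## 3 Lost Linear Selectors and Order-Γ Ambiguity

Each of $n$ iid interactions has two candidates $A,A'$ and a lost state $U$. Candidates have logged features $\phi(a)\in\mathbb R^d$. Write $\sigma(x)=1/(1+e^{-x})$. The current selector chooses $a$ over $b$ with probability $\sigma(r(a)-r(b))$. We treat $r$ as known, as it would be up to a constant after unlimited replay. *Fair replay* means that $r$ is constant.

**Assumption 3.1 (Independent generation and linear drift).**

(a) $A$ and $A'$ are iid from a generator $G$ and independent of $U$.

(b) Given the pair $(a,b)$, the state, and the potential outcomes, $a$ is shown with probability
$$p(a,b,U)=\sigma\big(r(a)-r(b)+\theta(U)^\top(\phi(a)-\phi(b))\big).$$
The bridge $|\theta(U)^\top(\phi(a)-\phi(b))|\le\Gamma$ holds for all $a,b,U$.

(c) Potential outcomes lie in $[0,1]$. Given the pair and the state, the potential outcome of candidate $a$ has mean $m(a,U)$.

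(d) Every interaction is logged as $(X,X',Y)$: the shown candidate, the rejected candidate, and the outcome.

The function $m$ and the law of $U$ are unrestricted. For an antisymmetric contrast $h$, the target $\tau_h$ is the mean outcome difference between the $h$-higher and $h$-lower candidate among pairs with $h\ne0$. Suppose such pairs have probability at least a known $\eta>0$. With $\mu(a)=\mathbb E\,m(a,U)$,
$$\tau_h=\mathbb E[w(A)\mu(A)],\qquad w(a)=\frac{2\,\mathbb E\operatorname{sgn}h(a,A')}{\mathbb P\{h(A,A')\ne0\}}.\tag{1}$$

The **attribute experiment** takes $G$ uniform on $\{0,1\}^d$, $\phi(a)=a$, $h(a,b)=a_1-b_1$, and fair replay. The bridge becomes $\|\theta\|_1\le\Gamma$, and $w=2v$ with $v(a)=2a_1-1$. Let $R_n(d,\Gamma)$ be the minimax mean squared error for $\tau_h$ in this experiment.

Let $P_0$ be the law with $\theta=0$ and fair-coin outcomes. At $P_0$, DRIFT's two outcome weights in each arm lie in $[1+e^{-\Gamma},1+e^\Gamma]$ and, under full balance, sum to $4$. Each arm mean therefore ranges over an interval of length $(1-e^{-\Gamma})/2$, and the effect interval has width $1-e^{-\Gamma}$.

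DRIFT assumes neither (a) nor (d). Without either one, its order is optimal even with a single feature.

**Proposition 3.2 (Both design conditions are needed).** *In the attribute experiment with $d=1$, suppose either that tied pairs are discarded, or that the candidates are only iid given $U$, with a law depending on $U$. Then two laws with identical observations have effects $\pm\frac12\tanh(\Gamma/2)$.*

## 4 Projection Weights for an Unknown Generator

Let $V_k$ be the space of polynomials of degree at most $k$ in $\phi$, and let $N_k\le\binom{d+k}{k}$ be its dimension. Pool all $2n$ candidates, and let $\Pi$ be the hat matrix for regression on $V_k$ at these points. Obtain $\widehat w$ from (1) using their empirical law, with the denominator truncated below at $\eta$. Define
$$\widehat\tau_k=2\sum_{i=1}^n\widehat w(X_i)\,\Pi_{X_i,X_i'}\,Y_i,\tag{2}$$
clipped to $[-1,1]$. Each outcome is weighted by the entry that joins the shown candidate to its rejected rival.

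Let $k^+$ be the least odd integer greater than $k$. Put $b_k(\Gamma)=2(\Gamma/\pi)^{k^+}$ for $\Gamma\le2$, and $b_k(\Gamma)=\Gamma(1+\pi/\Gamma)^{-k}$ otherwise.

**Theorem 4.1 (Generator-free risk bound).** *Under Assumption 3.1 with fair replay, $n\ge2$, and $0<\Gamma<\infty$,*
$$\mathbb E(\widehat\tau_k-\tau_h)^2\le C_\eta\{N_k/n+b_k(\Gamma)^2\}\qquad\text{for every }k\ge0.$$
*If instead $r$ ranges over an interval of length $\ell$, a binned version of (2) satisfies this bound with $(1+\ell/\Gamma)\binom{d+1+k}{k}$ in place of $N_k$ and $b_k(2\Gamma)$ in place of $b_k(\Gamma)$.*

Letting $n\to\infty$ and then $k\to\infty$ proves point identification. The next section shows that the growth of $N_k$ is not a defect of this estimator.

## 5 Minimax Rates under a Bridge

In the attribute experiment, $N_j=\sum_{i\le j}\binom di$. Define
$$\Phi(\gamma)=\frac1n+\max_{j\ \mathrm{odd}}\min\Big\{\gamma^{2j},\frac{N_j}{n}\Big\}.$$
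Below, $c$ and $C$ denote positive absolute constants.

**Theorem 5.1 (Odd-degree staircase).** *In the attribute experiment, for all $n\ge2$, $d\ge1$, and $0<\Gamma\le1$,*
$$c\,\Phi(\Gamma/27)\le R_n(d,\Gamma)\le C\,\Phi(\Gamma/3).$$
*Every confidence interval with 95% coverage over this class has expected length at least $c\,\Phi(\Gamma/27)^{1/2}$ at $P_0$.*

**Corollary 5.2 (Polynomial dimension).** *Let $d=\lfloor n^\alpha\rfloor$ with $\alpha>0$, and let $j$ be the least odd integer with $j\alpha\ge1$. For fixed $0<\Gamma\le1$,*
$$c_j\Gamma^{2j}\le\liminf_n R_n(d,\Gamma)\le\limsup_nR_n(d,\Gamma)\le C\Gamma^{2j},$$
*where $c_j>0$ depends only on $j$.*

For example, increasing $n$ from $d^{1.1}$ to $d^3$ leaves the error at order $\Gamma^3$. The missing even steps come from the symmetry of pairwise choice: $\sigma-\frac12$ is an odd function.

The hard instances are exactly calibrated, in that the historical display probability averaged over $U$ is $1/2$ on every pair. Their lower bound on risk also survives an audit that reveals the entire law of $\theta(U)$.

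## 6 Minimax Rates without a Bridge

Now allow every $\theta\in\mathbb R^d$, written $\Gamma=\infty$. The selector may be nearly deterministic, so there is no uniform overlap and Theorem 4.1 gives no bound.

**Theorem 6.1 (Unbounded drift).** *In the attribute experiment, for $n\ge3$ and $d\ge8\log n$,*
$$R_n(d,\infty)\asymp\min\Big\{1,\frac{\log(d/\log n)}{\log n}\Big\},$$
*with absolute constants. Every confidence interval with 95% coverage over this class has expected length at least $c\,R_n(d,\infty)^{1/2}$ at $P_0$.*

In this range of $d$, all $2n$ candidates are distinct with probability tending to one. The upper bound therefore does not rely on repeated treatments.

**Corollary 6.2 (Consistency threshold).** *For every fixed $\Gamma\in(0,\infty]$, $R_n(d_n,\Gamma)\to0$ if and only if $\log d_n/\log n\to0$.*

## 7 Discussion and Conclusion

In the attribute experiment, the bridge changes the rate but not the consistency threshold. When the sample supports polynomials of degree $k$, the error is exponentially small in $k$ with a bridge and of order $k^{-1/2}$ without one. Markov's inequality turns each upper bound into a finite-sample confidence interval of the corresponding length.

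The improvement over DRIFT requires Assumption 3.1, which describes a single stratum of logged context. The lower bounds and Theorem 6.1 concern uniform attributes and fair replay. Other generators or a varying current score may permit faster rates. The constants $3$ and $27$ in Theorem 5.1 do not match, so the exact exponential rate as $j\to\infty$ remains open.

## A Proofs of the Main Results

Unmarked norms are $L^2(G)$ norms. For $a,b\in\{0,1\}^d$, write $S=\{i:a_i\ne b_i\}$ and $\chi_T(a,b)=(-1)^{|T\cap S|}$. The functions $\chi_T$ are orthonormal under $G\otimes G$. We use the classical expansion
$$\sigma(x)-\tfrac12=\sum_{\nu>0\ \mathrm{odd}}\Big(\frac1{x-\mathrm i\pi\nu}+\frac1{x+\mathrm i\pi\nu}\Big).\tag{3}$$

### A.1 Weighting and testing lemmas

By symmetry, $(X,X')$ has density $2p(a,b,U)$ with respect to $G\otimes G$, given $U$. The order in which the candidates were generated is an independent fair coin and carries no information.

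**Lemma A.1 (Kernel weights).** *Let $G$ have finite support, let $K$ be symmetric, and let $w$ be any function with $|w|\le W$. Put $Z=w(X)K(X,X')Y$ and*
$$e_u(a)=\int K(a,b)\,p(a,b,u)\,G(db)-\tfrac12.$$
*Then $|\mathbb EZ-\int w\mu\,dG|\le2W\sup_u\|e_u\|$ and $\mathbb EZ^2\le W^2\,\mathbb EK(A,A')^2$.*

*Proof.* The density formula gives $\mathbb EZ=2\,\mathbb E\int w(a)m(a,U)\{\frac12+e_U(a)\}\,G(da)$, which proves the first claim. The second follows from $K(X,X')=K(A,A')$. ∎

**Lemma A.2 (Two calibrated worlds).** *In the attribute experiment, suppose that $\theta(U)$ obeys the bridge and has a symmetric law. Let $|f(a,U)|\le1$ and $F(a,b)=\mathbb E[p(a,b,U)f(a,U)]$. If*
$$F(a,a)=\beta\ne0\ \text{ for all }a,\qquad\mathbb EF(A,A')^2\le\beta^2/N,$$
*then $R_n(d,\Gamma)\ge c\min\{\beta^2,N/n\}$. Every 95% interval has expected length at least $c\min\{\beta^2,N/n\}^{1/2}$ at $P_0$.*

*Proof.* Let $P_1$ have Bernoulli outcomes with
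$$m(a,U)=\tfrac12+\tfrac\delta2v(a)f(a,U),\qquad\delta=\min\Big\{1,\frac{\sqrt{N/n}}{4|\beta|}\Big\}.$$
Since $p(a,a,U)=\frac12$, we have $\mathbb Ef(a,U)=2\beta$. Thus the effect is $\tau=2\delta\beta$ under $P_1$ and zero under $P_0$.

Symmetry of $\theta$ gives $\mathbb Ep(a,b,U)=\frac12$. So $(X,X')$ has law $G\otimes G$ in both worlds, and
$$P_1(Y=1\mid X=a,X'=b)=\tfrac12+\delta v(a)F(a,b).$$
The $\chi^2$ divergence of one observation is $4\delta^2\mathbb EF^2\le1/(4n)$. The $n$-sample KL divergence is therefore at most $1/4$, and Pinsker's inequality gives total variation below $0.36$. Replay draws have the same law in both worlds.

The two-point bound gives risk at least $0.64\,\tau^2/8$. A 95% interval contains both $0$ and $\tau$ with $P_0$-probability at least $1-0.1-0.36$. Finally, $\tau^2=\min\{4\beta^2,N/(4n)\}$. ∎

Setting $\delta=0$ also produces the observed law of $P_0$. Hence the risk bound holds even when the law of $\theta$ is known.

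### A.2 The two design conditions

*Proof of Proposition 3.2.* Let $\xi$ be a fair sign, $\theta=\Gamma\xi$, and $t=\tanh(\Gamma/2)$. For $\delta=\pm1$, take Bernoulli outcomes with
$$m(a,\xi)=\tfrac12+\tfrac\delta4v(a)\{\xi v(a)-t\}.$$
In an untied pair, $a$ is shown with probability $\frac12\{1+t\xi v(a)\}$, which is orthogonal to $\xi v(a)-t$. The display and the outcome are therefore independent fair coins for both values of $\delta$, while $\tau_h=-\delta t/2$. This proves the first case.

For the second, use the preceding state with probability $\frac12$. For each $a$, use with probability $\frac14$ a state that generates only $a$ and has outcome mean $\frac12+\delta tv(a)/8$. Untied pairs and $\tau_h$ are unchanged. On the pair $(a,a)$, the deviations from $\frac12$ cancel, since $\frac18\cdot(-\frac14)+\frac14\cdot\frac18=0$. ∎

### A.3 Projection weights

*Proof of Theorem 4.1.* **Approximation.** Let $G$ be any finitely supported law. Let $K$ be the kernel of the orthogonal projection $\Pi$ of $L^2(G)$ onto $V_k$. Fix $u$ and put $s=\theta(u)^\top\phi$, shifted by a constant so that $|s|\le\Gamma/2$. We claim that
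$$\|e_u\|\le b_k(\Gamma).\tag{4}$$

Suppose $\Gamma\le2$. By (3), $\sigma(x)-\frac12=\sum_{i\text{ odd}}c_ix^i$ with $|c_i|\le\pi^{1-i}/4$. Expanding $(s(a)-s(b))^i$ and subtracting its value at $b=a$ gives
$$e_u=\sum_{i\text{ odd}}c_i\sum_{l=0}^i\binom il(-1)^ls^{i-l}\cdot(\Pi-I)s^l.$$
Terms with $l\le k$ vanish, and $\Pi-I$ is a contraction. Hence
$$\|e_u\|\le\sum_{i\ge k^+,\ i\text{ odd}}|c_i|\Gamma^i\le2(\Gamma/\pi)^{k^+}.$$

For larger $\Gamma$, use Bernstein's bound: a function analytic and bounded by $1$ inside the Bernstein ellipse of parameter $\varrho$ has Chebyshev coefficients at most $2\varrho^{-i}$ in modulus (Trefethen, 2013, Theorem 8.1). Take $\varrho=1+\pi/\Gamma$. This ellipse around $[-\Gamma/2,\Gamma/2]$ lies in $|\operatorname{Im}y|\le\pi/2$, where $|\sigma(x-y)|\le1$ for real $x$. Expand $\sigma(x-y)$ in Chebyshev polynomials of $2y/\Gamma$. The same subtraction gives $\|e_u\|\le\sum_{i>k}2\varrho^{-i}\le\Gamma\varrho^{-k}$. This proves (4).

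**Bias.** Because of clipping, we may assume $N_k\le n$. Put $M=2n$ and $W=2/\eta$. List the candidates in a uniformly random order $x_1,\dots,x_M$, and condition on this list. The pairs then form a uniform perfect matching, independent of the states.

Take $G$ uniform on the list, so that $K_{st}=M\Pi_{st}$. Then
$$\sum_sK_{ss}\le MN_k,\qquad\sum_{s,t}K_{st}^2\le M^2N_k.$$
Before clipping, (2) is the average of $Z_i=\widehat w(X_i)K(X_i,X_i')Y_i$. Put $\tau_M=M^{-1}\sum_s\widehat w(x_s)\mu(x_s)$.

For a pair drawn with replacement, Lemma A.1 and (4) place the mean of $Z_i$ within $2Wb_k(\Gamma)$ of $\tau_M$. Drawing without replacement removes a diagonal term of size at most $WN_k/M$ and multiplies the remainder by $M/(M-1)$. Therefore
$$|\mathbb EZ_i-\tau_M|\le CW\{b_k(\Gamma)+N_k/n\},\qquad\mathbb EZ_i^2\le2W^2N_k.$$

**Variance.** Let $\zeta_{st}$ be the mean of $Z_1-\mathbb EZ_1$ given that its pair is $\{s,t\}$, and put $\zeta_{ss}=0$. This matrix is symmetric and its entries sum to zero. Removing index pairs that overlap gives
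$$\sum_{s,t,s',t'\text{ distinct}}\zeta_{st}\zeta_{s't'}=2\sum_{s,t}\zeta_{st}^2-4\sum_s\Big(\sum_t\zeta_{st}\Big)^2.$$
The $Z_i$ are independent given the matching. It follows that
$$\operatorname{Cov}(Z_1,Z_2)\le\frac{2\operatorname{Var}Z_1}{(M-2)(M-3)},$$
so their average has variance at most $CW^2N_k/n$.

Now remove the conditioning. The quantity $\tau_M$ is a ratio of two bounded V-statistics, with denominator truncated at $\eta$. Each has mean squared error $O(1/n)$, so $\mathbb E(\tau_M-\tau_h)^2\le C_\eta/n$. Combining these bounds proves the fair-replay claim.

**General replay.** Divide the range of $r$ into at most $1+\ell/\Gamma$ bins of length at most $\Gamma$. Replace $V_k$ by the functions that are polynomials of degree at most $k$ in $(\phi,r)$ on each bin. The kernel vanishes between bins. Within a bin, $s=r+\theta^\top\phi$ can be shifted so that $|s|\le\Gamma$. Thus (4) holds with $2\Gamma$, and the other steps are unchanged. ∎

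### A.4 The staircase

*Proof of Theorem 5.1.* **Upper bound.** Let $j$ be the least odd integer with $N_j/n>(\Gamma/3)^{2j}$, and take $k=\max\{j-2,0\}$. Then $k^+=j$. Both $N_k/n$ and $(\Gamma/3)^{2j}$ are at most $\Phi(\Gamma/3)$, so Theorem 4.1 gives the claim.

**A finite difference.** Fix an odd $j$ and put $\gamma=\Gamma/j$. For independent fair signs $\xi_1,\dots,\xi_j$, define
$$\kappa=\mathbb E\Big[\xi_1\cdots\xi_j\,\sigma\Big(\gamma\sum_l\xi_l\Big)\Big].$$
Subtracting $\frac12$ from $\sigma$ shows that $|\kappa|\le\frac12$. Also, $\kappa$ is $j!\gamma^j$ times the divided difference of $\sigma$ at the nodes $\pm\gamma,\pm3\gamma,\dots,\pm j\gamma$.

The divided difference of $1/(x-z)$ at nodes $x_0,\dots,x_j$ is $(-1)^j/\prod_l(x_l-z)$. All poles in (3) therefore contribute with the same sign, and
$$|\kappa|=2\,j!\,\gamma^j\sum_{\nu>0\text{ odd}}\ \prod_{i\le j\text{ odd}}\frac1{\pi^2\nu^2+i^2\gamma^2}\ \ge\ \frac{2(\Gamma/e)^j}{(\pi^2+1)^{(j+1)/2}}.$$
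Since $3e\sqrt{\pi^2+1}<27$, the number $\beta=3^{-j}\kappa$ satisfies $|\beta|\ge\frac12(\Gamma/27)^j$.

**The lost state.** Draw $T$ uniformly from the $N_j$ subsets of $\{1,\dots,d\}$ of size at most $j$. Draw $Q\subseteq T$ with probability $2^{|Q|}3^{-|T|}$, and draw the signs $\xi$ independently. Set $U=(T,Q,\xi)$.

If $Q=\varnothing$, put $\theta=0$ and $f=2\kappa\,3^{|T|-j}$. Otherwise, list the elements of $Q$ as $i_1,\dots,i_j$, repeating the smallest as often as needed. With $\mathbf e_i$ the coordinate vectors, put
$$\theta=\gamma\sum_l\xi_l\mathbf e_{i_l},\qquad z_l=\xi_l(2a_{i_l}-1),\qquad f(a,U)=3^{|T|-j}(-1)^{|Q|}\prod_lz_l.$$
Then $\theta$ has a symmetric law, $\|\theta\|_1\le\Gamma$, and $|f|\le1$.

For fixed $a,T,Q$, the $z_l$ are independent fair signs, and $\theta^\top(a-b)=\gamma\sum_lz_l\mathbf 1\{i_l\in S\}$. If some $i_l\notin S$, averaging over $z_l$ makes $\mathbb E[pf\mid T,Q]$ zero. In all cases, including $Q=\varnothing$,
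$$\mathbb E[pf\mid T,Q]=3^{|T|-j}(-1)^{|Q|}\kappa\,\mathbf 1\{Q\subseteq S\}.$$
Since $\sum_{Q\subseteq T\cap S}(-2)^{|Q|}=\chi_T$, averaging over $Q$ and $T$ gives
$$F(a,b)=\frac\beta{N_j}\sum_{|T|\le j}\chi_T(a,b).$$
Thus $F(a,a)=\beta$ and $\mathbb EF^2=\beta^2/N_j$. Lemma A.2 supplies the $j$th term of $\Phi(\Gamma/27)$. The term $1/n$ follows from the same lemma with $\theta=0$, $f=1$, and $N=1$. ∎

*Proof of Corollary 5.2.* We have $\liminf N_j/n\ge1/j!$, which gives the lower bound. For $k=\max\{j-2,0\}$ we have $N_k/n\to0$, so Theorem 4.1 gives the upper bound. ∎

### A.5 Unbounded drift

Fix an infinitely differentiable $\omega:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\omega(0)=1$.

**Lemma A.3 (Uniform extrapolation).** *In the attribute experiment, for $k\ge1$, the kernel $K=\sum_T\omega(|T|/k)\chi_T$ satisfies $\|e_u\|\le Ck^{-1/2}$ for every $\theta(u)\in\mathbb R^d$.*

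*Proof.* Put $\psi=2\sigma-1$. For complex $t$ and $\rho=1-2t$, define
$$\Psi_\theta(t)(a)=\sum_bt^{|S|}(1-t)^{d-|S|}\,\psi(\theta^\top(a-b)).$$
The weight in this sum equals $2^{-d}\sum_T\rho^{|T|}\chi_T$. It is the kernel of the noise operator $\mathcal T_\rho$, which multiplies Fourier coefficients of degree $i$ by $\rho^i$. Writing $\Psi_\theta(t)=\sum_i\rho^i\Psi_i$, we have $2e_u=\sum_i\omega(i/k)\Psi_i$.

*Step 1: a bound in the unit disk.* We show that, for all $\theta$ and $|\rho|<1$,
$$\|\Psi_\theta(t)\|\le\frac C{1-|\rho|^2}.\tag{5}$$
Order the cube by $\theta^\top b$, breaking ties arbitrarily. For each $a$, the function $b\mapsto\sigma(\theta^\top(a-b))$ is nonincreasing with values in $[0,1]$. It is therefore a mixture of indicators of initial segments.

Every initial segment is a disjoint union of dyadic intervals, with at most one of each length. Let $\mathcal D_l$ contain the $2^l$ dyadic intervals of measure $2^{-l}$. Then, pointwise,
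$$|\Psi_\theta(t)|\le1+2\sum_{l=0}^d\Big(\sum_{I\in\mathcal D_l}|\mathcal T_\rho\mathbf 1_I|^2\Big)^{1/2}.$$
Bonami's (1970) inequality states that $\|\mathcal T_xg\|_2\le\|g\|_{1+x^2}$ for $0\le x\le1$. By Parseval's identity, $\|\mathcal T_\rho g\|=\|\mathcal T_{|\rho|}g\|$. The $l$th summand therefore has norm at most
$$2^{l/2}\,2^{-l/(1+|\rho|^2)}\le2^{-l(1-|\rho|^2)/4}.$$
Summing over $l$ proves (5).

*Step 2: a gain from splitting the coordinates.* We show that, for every positive integer $q$,
$$\|\Psi_\theta(t)\|\le q^{-1/2}\sup_{\theta'}\|\Psi_{\theta'}(qt)\|.\tag{6}$$
Give each coordinate one of $q$ colors, independently and uniformly. Let $\theta^{(l)}$ retain the coordinates of color $l$ and be zero elsewhere. Then
$$\Psi_\theta(t)=\mathbb E_{\rm colors}\ \frac1q\sum_{l=1}^q\Psi_{\theta^{(l)}}(qt).$$
For real $0\le t\le1/q$, this holds because each coordinate is both flipped and of color $l$ with probability $t$, independently. Both sides are polynomials in $t$, so it holds for all complex $t$.

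Given the colors, the summands depend on disjoint coordinates of $a$. Each changes sign when $a$ is complemented, so each has mean zero. They are thus orthogonal, and (6) follows.

*Step 3: combining the bounds.* Let $|\rho|=e^{-1/k}$. Then $\operatorname{Re}t\ge1/(4k)$. We claim that
$$\|\Psi_\theta(t)\|\le Ck^{5/2}|t|^3.\tag{7}$$
Put $x=\operatorname{Re}t/|t|^2$. If $x<2$, then $|t|^2>1/(8k)$, and the bound $Ck$ from (5) implies (7). If $x\ge2$, take $q=\lfloor x/2\rfloor\ge x/4$. Then
$$1-|1-2qt|^2=4q(\operatorname{Re}t-q|t|^2)\ge\tfrac12x\operatorname{Re}t.$$
Now (5) and (6) give the bound $Cx^{-3/2}/\operatorname{Re}t=C|t|^3(\operatorname{Re}t)^{-5/2}$, which again implies (7).

Fourier inversion of $\omega(x)e^x$ gives $\omega(x)=\int g(y)e^{-(1+\mathrm iy)x}dy$ for a fixed Schwartz function $g$. Put $t_y=\frac12(1-e^{-(1+\mathrm iy)/k})$, so that $|t_y|\le(1+|y|)/(2k)$. Then $2e_u=\int g(y)\Psi_\theta(t_y)\,dy$, and (7) yields
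$$\|e_u\|\le Ck^{-1/2}\int|g(y)|(1+|y|)^3dy\le Ck^{-1/2}.\qquad∎$$

**Lemma A.4 (A nearly lexicographic selector).** *For all $k,d\ge1$ and $\Gamma=\infty$, the hypotheses of Lemma A.2 can be met with $\beta^2=1/(160k)$ and $N=\frac12(d/k)^k$.*

*Proof.* Define a Blaschke product $B$ and real coefficients $c_l$ by
$$B(x)=\Big(\frac{2x-1}{2-x}\Big)^k,\qquad\frac{B(x)-1}{1-x}=\sum_{l\ge1}c_lx^{l-1}.$$
The series converges for $|x|<2$ because $B(1)=1$. On the unit circle, $|B|=1$ and $|B'|\le3k$. For $|y|\le\pi$, we thus have $|B(e^{\mathrm iy})-1|\le\min\{2,3k|y|\}$ and $|1-e^{\mathrm iy}|\ge2|y|/\pi$. Parseval's identity gives $\sum_lc_l^2\le3\pi k<10k$. Put $\lambda=(10k)^{-1/2}$.

Let $U$ consist of iid uniform coordinates $i_1,i_2,\dots$ and independent fair signs $\xi_1,\xi_2,\dots$. For a scale $\Lambda>0$, put $z_l=\xi_l(2a_{i_l}-1)$ and
$$\theta=\Lambda\sum_l3^{-l}\xi_l\mathbf e_{i_l},\qquad f(a,U)=\frac12\Big\{\lambda+\operatorname{Im}\prod_l(1+\mathrm i\lambda c_lz_l)\Big\}.$$
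The law of $\theta$ is symmetric. The product converges absolutely and has modulus at most $e^{1/2}$, so $|f|\le1$. Given the coordinates, the $z_l$ are independent fair signs. Hence, conditionally on them,
$$\mathbb Ef=\lambda/2,\qquad\mathbb E[fz_l]=\lambda c_l/2.$$
In particular, $F(a,a)=\beta=\lambda/4$ for every $\Lambda$.

For $a\ne b$, let $t=|S|/d$ and let $l^*$ be the first index with $i_l\in S$. Then $\mathbb P(l^*=l)=t(1-t)^{l-1}$, and $\theta^\top(a-b)$ has the sign of $z_{l^*}$. As $\Lambda\to\infty$, we have $p\to\frac12(1+z_{l^*})$. Dominated convergence gives
$$F(a,b)\longrightarrow\beta\Big\{1+\sum_lc_l\,t(1-t)^{l-1}\Big\}=\beta B(1-t)=\beta\Big(\frac{1-2t}{1+t}\Big)^k.$$
This formula also holds at $t=0$.

Under $G\otimes G$, the variable $1-2t$ is an average of $d$ independent fair signs. Comparison with Gaussian moments gives
$$\mathbb E(1-2t)^{2k}\le(2k-1)!!/d^k\le(k/d)^k.$$
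There are finitely many pairs, so some finite $\Lambda$ satisfies $\mathbb EF^2\le2\beta^2(k/d)^k$. ∎

*Proof of Theorem 6.1.* Put $x=d/\log n\ge8$ and $k_*=\log n/\log x$, so that $x^{k_*}=n$.

For the lower bounds, take $k=\lceil2k_*\rceil$. If $k=1$, then $d\ge x\ge n$. Otherwise $k\le4k_*$, so $d/k\ge x\log x/4\ge\sqrt x$. In both cases $(d/k)^k\ge n$. Lemmas A.2 and A.4 give risk at least $c/k\ge c\min\{1,1/k_*\}$, and the corresponding bound on interval length.

For the upper bound, average the scores of Lemma A.1 with $w=2v$ and the kernel of Lemma A.3. Since $\mathbb EK^2\le N_k$,
$$R_n(d,\infty)\le C(N_k/n+1/k)\qquad\text{for all }d,k\ge1.\tag{8}$$
If $k_*<5$, the estimator $0$ suffices. Otherwise take $k=\lfloor k_*/5\rfloor$. The map $y\mapsto(ed/y)^y$ increases on $(0,d]$, and $5e\,x\log x\le x^3$ for $x\ge8$. Thus
$$N_k\le(ed/k)^k\le(5e\,x\log x)^{k_*/5}\le n^{3/5}.$$
Since $k_*\le\log n$, both terms of (8) are at most $C/k_*$. ∎

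*Proof of Corollary 6.2.* If $d_n=n^{o(1)}$, then $N_k/n\to0$ for every fixed $k$, and (8) gives $R_n(d_n,\Gamma)\le R_n(d_n,\infty)\to0$. Otherwise $d_n\ge n^\alpha$ along a subsequence, for some $\alpha>0$. For an odd $j>1/\alpha$, eventually $N_j\ge n$ on that subsequence. Theorem 5.1 then gives $R_n(d_n,\Gamma)\ge c(\min\{\Gamma,1\}/27)^{2j}>0$. ∎
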